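# Sharp Concentration of Graph Laplacians along a Langevin Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian graph Laplacian built from $n$ equally spaced observations of one trajectory of a Langevin diffusion in $\mathbb R^d$. Baker, Capponi and Sidaoui proved a concentration inequality for this operator in which the sample size is discounted by the spectral gap of the sampled chain. We show that the true discount does not involve the gap: it is an explicit function of the ratio between the sampling step and the bandwidth. Our inequality has the exact leading constant at every sampling frequency, and it comes with a matching lower bound and a central limit theorem. It follows from a self-normalized Bernstein inequality with numerical constants that requires no rate of mixing. We also prove that the density-normalized graph Laplacian converges to the generator, uniformly over compact sets and over test functions, for every $C^3$ potential with a finite invariant measure. Up to logarithms, the rate over a time horizon $T$ is $\max\{n^{-2/(d+6)},T^{-2/(d+4)}\}$.

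## 1 Introduction

Diffusion maps are often applied to time series, although most of their error analysis concerns independent samples. Consecutive observations of a continuous process are strongly correlated, so one needs to know how many independent samples a trajectory is worth. We answer this question for the graph Laplacian of a Langevin diffusion.

Let $\theta$ be a stationary solution in $\mathbb R^d$ of
$$
\mathrm d\theta_t=-\nabla U(\theta_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t, \tag{1.1}
$$
with generator $\mathscr L=\Delta-\nabla U\cdot\nabla$ and invariant law $\mu$ of density $p\propto e^{-U}$. The process is observed at times $t_j=j\delta$ for $0\le j<n$, and $T=n\delta$. For a bandwidth $\varepsilon>0$ and a point $w$, put $k_w(x)=\exp(-|x-w|^2/2\varepsilon)$ and
$$
\hat\nu(f)=\frac{\sum_j k_w(\theta(t_j))f(\theta(t_j))}{\sum_j k_w(\theta(t_j))},\qquad \nu(f)=\frac{\mu(k_wf)}{\mu(k_w)} .
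$$
The graph Laplacian of $f$ at $w$ is proportional to $(\hat\nu(f)-f(w))/\varepsilon$. The deviations of $\hat\nu(f)$ that matter are therefore those of size $\alpha=O(\varepsilon)$.

Suppose that $-\mathscr L$ has a spectral gap $\lambda_1>0$ and that $\nabla f(w)\ne0$, and set
$$
I=\frac{n\,p(w)(4\pi\varepsilon)^{d/2}\alpha^2}{\varepsilon|\nabla f(w)|^2}.
$$
The main theorem of Baker, Capponi and Sidaoui (2025, Theorem 4.3) gives, to leading order,
$$
\mathbb P\big(|\hat\nu(f)-\nu(f)|>\alpha\big)\le 2\exp\Big(-(1-o(1))\,\frac{1-e^{-\lambda_1\delta}}{4}\,I\Big). \tag{1.2}
$$
By this bound, a trajectory is worth at most about $\lambda_1T$ independent samples, however finely it is observed. We improve it in three ways.

**(1) The exact exponent.** Define
$$
S_d(\tau)=1+2\sum_{j\ge1}(1+j\tau)^{-d/2-1}. \tag{1.3}
$$
Theorem 4.7 shows that, as $\varepsilon\to0$ and for arbitrary $n$ and $\delta$,
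$$
\mathbb P\big(|\hat\nu(f)-\nu(f)|\ge\alpha\big)\le 2\exp\Big(-(1-o(1))\,\frac{I}{S_d(\delta/\varepsilon)}\Big). \tag{1.4}
$$
The exponent is attained whenever it diverges. If $\delta\gg\varepsilon$, it equals the exponent for independent samples, even when $\delta\to0$. If $\delta\ll\varepsilon$, it exceeds the exponent in (1.2) by the unbounded factor $d/(\lambda_1\varepsilon)$.

**(2) No spectral gap.** Theorem 4.3 is a finite-sample inequality in terms of the observed degree of $w$. It needs neither a Poincaré inequality for $\mu$ nor a discrete spectrum.

**(3) Uniform convergence to the generator.** Theorem 5.1 treats all points of a ball and all test functions at once. It thus covers the rows of the Laplacian matrix, whose centers depend on the data. It also includes the density normalization that is needed to recover $\mathscr L$.

### 1.1 Local Relaxation

The average $\hat\nu(f)$ depends on how the samples are distributed within distance about $\sqrt\varepsilon$ of $w$. The diffusion equilibrates on this scale in a time of order $\varepsilon$. Slow global modes change the number of visits to the neighborhood, but they multiply the numerator and denominator of $\hat\nu(f)$ by nearly the same factor. Our proof uses this cancellation by estimating the two sums together, in a single Feynman–Kac operator whose norm is controlled by a Poincaré inequality at scale $\sqrt\varepsilon$.

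### 1.2 Consequences for Learning the Generator

For finely sampled data, (1.2) gives consistency when $T\varepsilon^{d/2+1}\to\infty$. Balanced against a bias of order $\varepsilon$, it gives the rate $T^{-2/(d+6)}$. When $\delta\le\varepsilon$, our results replace these, up to logarithms, by $T\varepsilon^{d/2}\to\infty$ and $T^{-2/(d+4)}$. This is a gain of two dimensions, and it persists for invariant laws with polynomial tails.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 proves the concentration inequalities and their sharpness. Section 5 treats the generator, and Section 6 concludes. The computation of the variance is in Appendix A.

## 2 Related Literature

Diffusion maps and their density normalizations are due to Coifman and Lafon (2006). Nadler et al. (2006) identified the normalization that yields the Langevin generator. For independent samples, pointwise error bounds were obtained by Singer (2006), Hein et al. (2007), Berry and Harlim (2016) and Sule et al. (2023). Giné and Koltchinskii (2006) proved central limit theorems and uniform rates. The recent semigroup and spectral results of Cheng and Wu (2026) and Bae and Polonik (2026) also concern independent samples. For a Langevin trajectory, (1.2) is the closest result known to us.

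The bound (1.2) comes from the Bernstein inequality of Paulin (2015). Related inequalities under global gap conditions appear in Lezaud (1998), Jiang et al. (2018) and Zhu (2026). Some versions use the asymptotic variance, but this alone does not give (1.4). Their term linear in $\alpha$ still contains the inverse gap, and for $\delta\le\varepsilon$ it dominates the variance once $\alpha\gg\lambda_1\varepsilon^{3/2}$.

We use the Feynman–Kac method of Lezaud (1998) and Wu (2000), and the variational form of the asymptotic variance from Kipnis and Varadhan (1986). The splitting of a test function into a constant and a remainder is taken from Gao, Guillin and Wu (2014), who work in continuous time under global functional inequalities or Lyapunov conditions. Here the centering is local, time is discrete, and the degree acts as a compensator. Normalization by occupation time is familiar in drift estimation (Bandi and Phillips, 2003). Banerjee and Alquier (2026) obtain self-normalized inequalities without a spectral gap by a different method, based on regeneration cycles.

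For kernel estimators of the invariant density, the gain of two dimensions under continuous observation goes back to Dalalyan and Reiß (2007). Amorino and Gloter (2022) bound the variance under discrete sampling by a continuous-time term plus an independent-sample term. Maillet and Szymanski (2024) prove a Bernstein inequality for noisy observations. These works assume exponential ergodicity, and they suggest the order of magnitude of our variance. Our contributions are the exact interpolating factor (1.3), the sharp tail of the ratio $\hat\nu(f)$, and the removal of the mixing assumption.

## 3 Preliminaries

The following notation is used throughout.

| Notation | Meaning |
|---|---|
| $n,\ \delta,\ T$ | sample size, sampling step, horizon $n\delta$ |
| $\Sigma g$ | $\sum_{j=0}^{n-1}g(\theta(t_j))$ |
| $\langle\cdot,\cdot\rangle,\ \lVert\cdot\rVert$ | inner product and norm of $\mathbb L^2(\mu)$ |
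| $P$ | transition operator $e^{\delta\mathscr L}$ |
| $\mathcal E(\phi)$ | $\int\lvert\nabla\phi\rvert^2\,\mathrm d\mu$ |
| $\mathbb B(w,r)$ | ball of center $w$ and radius $r$ |

### 3.1 Dynamical System Setting

**Assumption 1 (Langevin Diffusion).** The potential $U$ is $C^2$, the function $e^{-U}$ is integrable, and $\theta$ solves (1.1) with $\theta_0\sim\mu$.

This assumption is always in force. Under it, $\theta$ is non-explosive and reversible. Its Dirichlet form is $\mathcal E$, with domain $H^1(\mu)$ and core $C_c^\infty$; see Bakry et al. (2014, Chapter 3) for background. The next assumption is used only where stated.

**Assumption 2 (Poincaré Inequality).** There is $\lambda_1>0$ such that $\lambda_1\operatorname{Var}_\mu(\phi)\le\mathcal E(\phi)$ for all $\phi\in H^1(\mu)$.

**Example 3.1 (Gaussian and Student Laws).** The Ornstein–Uhlenbeck potential $U(x)=|x|^2/2$ satisfies both assumptions, with $\lambda_1=1$. For $q>0$, the potential $U(x)=\frac{d+q}2\log(1+|x|^2)$ satisfies Assumption 1 and has a bounded Hessian. It violates Assumption 2, which forces exponential tails.

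### 3.2 Kernel Averages

A *kernel* is a measurable function $k:\mathbb R^d\to[0,1]$ with $\bar k:=\mu(k)>0$. Its *degree* is $D=\Sigma k$. We write $\nu=k\mu/\bar k$ and, when $D>0$, $\hat\nu(f)=\Sigma(kf)/D$.

**Definition 3.2.** A number $\rho$ is a *local Poincaré constant* for $k$ if for each $\phi\in H^1(\mu)$ there is $c\in\mathbb R$ with
$$
\int k^{1/2}(\phi-c)^2\,\mathrm d\mu\le\rho\,\mathcal E(\phi). \tag{3.1}
$$

Given such a $\rho$ and a measurable $f$ with $k^{1/4}f$ bounded, put $F=f-\nu(f)$ and
$$
J=\frac\rho\delta,\qquad A=\sup k^{1/4}|F|,\qquad M=(1+J)A,\qquad \sigma^2=\frac1{\bar k}\sum_{j\in\mathbb Z}\langle kF,P^{|j|}(kF)\rangle. \tag{3.2}
$$
The terms of this series are nonnegative. We exclude the trivial case $A=0$.

We call $f$ *regular at $w$* if it is measurable, differentiable at $w$, and satisfies $|f(x)|\le be^{b|x|^2}$ for some $b$. For such $f$, the function $k_w^{1/4}f$ is bounded once $\varepsilon$ is small.

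Finally, $S_d(\tau)=\mathbb E\coth(\tau\Xi/2)$, where $\Xi$ has the Gamma law of shape $d/2+1$ and unit scale. Since $\max\{1,1/u\}\le\coth u\le1+1/u$ and $\mathbb E\,\Xi^{-1}=2/d$,
$$
\max\Big\{1,\frac4{d\tau}\Big\}\le S_d(\tau)\le1+\frac4{d\tau}. \tag{3.3}
$$

## 4 Concentration of Averages and Sharpness of the Exponent

After two preparatory lemmas, we prove the self-normalized inequality. We then combine it with an estimate for the degree to obtain (1.4) and its converse.

### 4.1 Exponential Moments and Local Equilibration

Let $\mathcal F$ be the range of $P^{1/2}$. For $\phi\in\mathcal F$ with spectral measure $\Pi_\phi$ relative to $-\mathscr L$, set
$$
\mathcal E_\delta(\phi)=\int(e^{\delta\lambda}-1)\,\Pi_\phi(\mathrm d\lambda)\ \ge\ \delta\,\mathcal E(\phi). \tag{4.1}
$$
This quantity is finite, so $\mathcal F\subset H^1(\mu)$. The first lemma collects standard facts in the form we need.

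**Lemma 4.1.** *Let $g$ be bounded and measurable, and let $G\in\mathbb L^2(\mu)$.*

*(i) If $\int e^g\phi^2\mathrm d\mu\le z(\|\phi\|^2+\mathcal E_\delta(\phi))$ for all $\phi\in\mathcal F$, then $\mathbb Ee^{\Sigma g}\le z^n$.*

*(ii) For integers $1\le m\le n$, we have $\mathbb Ee^{\Sigma g}\ge\big(\mathbb E\exp\sum_{j<m}g(\theta(t_j))\big)^{n/m}$.*

*(iii) For $a\ge0$, we have $\sum_{j\ge1}\langle G,P^jG\rangle\le a$ if and only if $\langle G,\phi\rangle^2\le a\,\mathcal E_\delta(\phi)$ for all $\phi\in\mathcal F$.*

*Proof.* The operator $Q=P^{1/2}e^gP^{1/2}$ is self-adjoint and nonnegative. The Markov property gives $\mathbb E\exp\sum_{j<m}g(\theta(t_j))=\langle1,Q^m1\rangle$. If $\phi=P^{1/2}\chi$, then $\langle\chi,Q\chi\rangle=\int e^g\phi^2\mathrm d\mu$ and $\|\chi\|^2=\|\phi\|^2+\mathcal E_\delta(\phi)$. The hypothesis of (i) therefore says that $\|Q\|\le z$. Part (ii) is Jensen's inequality for the spectral measure of $1$ relative to $Q$.

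The sum in (iii) equals $\int(e^{\delta\lambda}-1)^{-1}\Pi_G(\mathrm d\lambda)$, so one implication is the Cauchy–Schwarz inequality. For the other, take $\phi=\sum_{j=1}^mP^jG$. The spectral theorem gives $\mathcal E_\delta(\phi)\le\langle G,\phi\rangle$, whence $\langle G,\phi\rangle\le a$. Let $m\to\infty$. ∎

In the rest of this section, a constant is called *local* if it depends only on $d$ and on the restriction of $p$ to $\mathbb B(w,2)$.

**Lemma 4.2.** *One may take $\rho=5\varepsilon$ in each of the following cases.*

*(a) $k=k_w\mathbf 1_\Omega$, where $\Omega$ is a ball or $\mathbb R^d$, $\nabla^2U\ge-K\,\mathrm{Id}$ on $\Omega$, and $4K\varepsilon\le1$.*

*(b) $k=k_w$, Assumption 2 holds, and $\varepsilon\le\varepsilon_0:=c_0/\log(2+1/\lambda_1)$, for a suitable local constant $c_0\in(0,1/4]$.*

*Proof.* We use the following consequence of the inequality of Brascamp and Lieb (1976); see also Bobkov and Ledoux (2000). A probability density $e^{-\Phi}$ on an open convex set, with $\nabla^2\Phi\ge a\,\mathrm{Id}$ and $a>0$, satisfies the Poincaré inequality with constant $1/a$.

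In case (a), the measure $k^{1/2}\mu$ has potential $U+|x-w|^2/4\varepsilon$ on $\Omega$, whose Hessian is at least $(4\varepsilon)^{-1}\mathrm{Id}$. As $k\le1$, we obtain (3.1) with constant $4\varepsilon$.

In case (b), apply this to $\Omega=\mathbb B(w,1)$, where $c$ is the mean of $\phi$ for the weight $k_w^{1/2}\mathbf 1_\Omega\,\mu$. This weight has mass at least $\varepsilon^{d/2}/C$, with $C$ local. By Jensen's inequality, $(c-\mu(\phi))^2\le C\varepsilon^{-d/2}\operatorname{Var}_\mu(\phi)$. Hence
$$
\int_{\Omega^c}k_w^{1/2}(\phi-c)^2\mathrm d\mu\le e^{-1/(4\varepsilon)}(1+C\varepsilon^{-d/2})\lambda_1^{-1}\mathcal E(\phi)\le\varepsilon\,\mathcal E(\phi)
$$
if $c_0$ is small enough. ∎

### 4.2 Error Analysis without a Spectral Gap

**Theorem 4.3.** *Let $k$ be a kernel with local Poincaré constant $\rho$, and let $k^{1/4}f$ be bounded. Then*
$$
\sigma^2\le(1+2J)\min\{A^2,\operatorname{Var}_\nu(f)\}. \tag{4.2}
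$$
*For all $n$ and $\delta$, and all real $s$ with $|s|M\le1/14$,*
$$
\mathbb E\exp\big(s\,\Sigma(kF)-\psi(s)D\big)\le1,\qquad\text{where }\ \psi(s)=\frac{s^2\sigma^2}{2(1-7|s|M)}. \tag{4.3}
$$
*Consequently, for all $\alpha,m>0$,*
$$
\mathbb P\big(|\hat\nu(f)-\nu(f)|\ge\alpha,\ D\ge m\big)\le2\exp\Big(-\frac{m\alpha^2}{2\sigma^2+28M\alpha}\Big). \tag{4.4}
$$

*Proof.* **Step 1: the variance.** Write $\sigma^2=\sigma_0^2+2\sigma_1^2$, where $\bar k\sigma_0^2=\|kF\|^2$ and $\bar k\sigma_1^2=\sum_{j\ge1}\langle kF,P^j(kF)\rangle$. Fix $\phi\in\mathcal F$ and put $E=\mathcal E_\delta(\phi)$. By (3.1) and (4.1), we can write $\phi=c+\phi_0$ with
$$
\int k^{1/2}\phi_0^2\,\mathrm d\mu\le JE. \tag{4.5}
$$
Since $\mu(kF)=0$,
$$
\langle kF,\phi\rangle^2=\langle kF,\phi_0\rangle^2\le\mu(k^{3/2}F^2)\,JE .
$$
Lemma 4.1(iii) gives $\bar k\sigma_1^2\le J\mu(k^{3/2}F^2)$. Also $\bar k\sigma_0^2\le\mu(k^{3/2}F^2)\le\bar k\min\{A^2,\operatorname{Var}_\nu(f)\}$. This proves (4.2).

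**Step 2: the exponential moment.** Replacing $f$ by $-f$ if necessary, assume $s>0$. Put $\kappa=sM\le1/14$, $\psi=\psi(s)$ and $G=skF$. By (4.2),
$$
|G|\le sAk^{3/4}\le\kappa,\qquad\psi\le s^2\sigma^2\le\kappa^2,\qquad\psi J\le2\kappa^2 .
$$
Let $t=e^{-\kappa}(1-e^{-\psi})$, so that $(1-\kappa)^2\psi\le t\le\psi$. Concavity gives $1-e^{-\psi k}\ge(1-e^{-\psi})k$. Therefore
$$
e^{G-\psi k}-1=(e^G-1)-e^G(1-e^{-\psi k})\le G+\tfrac12e^\kappa G^2-tk .
$$
We integrate the three terms on the right against $\phi^2\mathrm d\mu$, using (4.5) each time.

For the first term, $\mu(G)=0$, Lemma 4.1(iii) and Young's inequality give
$$
\int G\phi^2\mathrm d\mu=2c\langle G,\phi\rangle+\int G\phi_0^2\,\mathrm d\mu\le2|c|s\sigma_1\sqrt{\bar kE}+\kappa E\le\frac{c^2\bar ks^2\sigma_1^2}{1-4\kappa}+(1-3\kappa)E .
$$
For the second, use $\phi^2\le(1+\kappa)c^2+(1+1/\kappa)\phi_0^2$. Since $s^2A^2J\le\kappa^2$ and $e^\kappa(1+\kappa)\le(1-4\kappa)^{-1}\le2$,
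$$
\tfrac12e^\kappa\int G^2\phi^2\mathrm d\mu\le\frac{c^2\bar ks^2\sigma_0^2}{2(1-4\kappa)}+\kappa E .
$$
For the third, $\phi^2\ge(1-\kappa)c^2-\phi_0^2/\kappa$ gives
$$
-t\int k\phi^2\mathrm d\mu\le-(1-\kappa)^3\psi\,c^2\bar k+2\kappa E .
$$
Adding the three estimates, we find
$$
\int(e^{G-\psi k}-1)\phi^2\mathrm d\mu\le E+c^2\bar k\Big(\frac{s^2\sigma^2}{2(1-4\kappa)}-(1-\kappa)^3\psi\Big)\le E,
$$
because $(1-4\kappa)(1-\kappa)^3\ge1-7\kappa$. Lemma 4.1(i) with $z=1$ proves (4.3).

**Step 3: the tail.** Choose $s=\alpha/(\sigma^2+14M\alpha)$, and put
$$
\Lambda=\frac{s\alpha}2=\frac{\alpha^2}{2\sigma^2+28M\alpha}.
$$
Then $sM\le1/14$ and $s\sigma^2=\alpha(1-14sM)$, so $\psi(s)\le\Lambda$. Let $\mathcal A_\pm=\{D>0,\ \pm(\hat\nu(f)-\nu(f))\ge\alpha\}$. On $\mathcal A_\pm$ we have $\pm s\Sigma(kF)-\psi(s)D\ge\Lambda D$. Thus
$$
\mathbb E\big[e^{\Lambda D}\mathbf 1_{\mathcal A_\pm}\big]\le1, \tag{4.6}
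$$
and (4.4) follows. ∎

**Remark 4.4.** No burn-in period is needed. Suppose that $\theta_0$ has a density $h_0\in\mathbb L^2(\mu)$ with respect to $\mu$. With $g=G-\psi k\le1/14$,
$$
\mathbb Ee^{\Sigma g}=\big\langle e^{g/2}h_0,(e^{g/2}Pe^{g/2})^{n-1}e^{g/2}\big\rangle .
$$
The operator in parentheses has the same norm as $Q$. Hence (4.3) and (4.4) hold with an extra factor $e^{1/14}\|h_0\|$ on the right.

For the Gaussian kernel, the quantities in (3.2) have the following asymptotics, which are proved in Appendix A.

**Proposition 4.5.** *Let $k=k_w$ and let $f$ be regular at $w$. Suppose that $\nabla^2U$ is bounded below or that Assumption 2 holds. As $\varepsilon\to0$, we have $\bar k\sim(2\pi\varepsilon)^{d/2}p(w)$, $A=O(\sqrt\varepsilon)$ and, uniformly in $\delta>0$,*
$$
\sigma^2=2^{-d/2-1}\varepsilon\big(|\nabla f(w)|^2+o(1)\big)S_d(\delta/\varepsilon). \tag{4.7}
$$
*If $\nabla f(w)\ne0$, then for each $\eta>0$ there is $L>0$ such that*
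$$
\operatorname{Var}\Big(\sum_{j<m}(kF)(\theta(t_j))\Big)\ge(1-\eta)\,m\bar k\sigma^2 \tag{4.8}
$$
*for all small $\varepsilon$, all $\delta$ and all integers $m\ge L\varepsilon/\delta$.*

### 4.3 The Exact Exponent

In this subsection, Assumption 2 holds, $k=k_w$, $\varepsilon\le\varepsilon_0$ and $\rho=5\varepsilon$. To remove the event $\{D\ge m\}$ from (4.4), we need to control the degree. Its fluctuations are governed by
$$
B=1+\frac{\ell_d(\varepsilon)+\varepsilon^{d/2}/\lambda_1}{\delta},\qquad
\ell_d(\varepsilon)=\begin{cases}\sqrt\varepsilon,&d=1,\\ \varepsilon\log(1/\varepsilon),&d=2,\\ \varepsilon,&d\ge3.\end{cases}
$$

**Lemma 4.6.** *There is a local constant $C_0$ such that*
$$
\mathbb Ee^{-sD}\le\exp\Big(-\frac{n\bar k}{s^{-1}+C_0B}\Big)\qquad\text{for } s>0, \tag{4.9}
$$
$$
\mathbb Ee^{sD}\le\exp\big((1+3\eta)sn\bar k\big)\qquad\text{for } 0<\eta\le1,\ \ 0<s\le\frac{\eta}{C_0B}. \tag{4.10}
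$$

*Proof.* All constants in this proof are local, and $\bar k\asymp\varepsilon^{d/2}$. We first show that
$$
\|\phi-\nu(\phi)\|^2\le\Gamma\mathcal E(\phi),\qquad\Gamma=C\big(\varepsilon^{-d/2}\ell_d(\varepsilon)+\lambda_1^{-1}\big). \tag{4.11}
$$
We may assume that $\phi$ has Lebesgue mean zero on $\mathbb B(w,2)$. Averaging $\phi-\mu(\phi)$ over this ball gives $\mu(\phi)^2\le C\operatorname{Var}_\mu(\phi)$, so $\|\phi\|^2\le C\mathcal E(\phi)/\lambda_1$.

Let $\chi$ be a smooth cutoff supported in $\mathbb B(w,2)$ and equal to $1$ on $\mathbb B(w,1)$. The Poincaré inequality on the ball gives $\|\chi p\phi\|^2_{H^1(\mathbb R^d)}\le C\mathcal E(\phi)$. By Plancherel's theorem,
$$
\Big(\int k\chi\phi\,\mathrm d\mu\Big)^2\le C\mathcal E(\phi)\,\varepsilon^d\int\frac{e^{-\varepsilon|\omega|^2}}{1+|\omega|^2}\,\mathrm d\omega\le C\varepsilon^{d/2}\ell_d(\varepsilon)\,\mathcal E(\phi).
$$
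Moreover, $|\int k(1-\chi)\phi\,\mathrm d\mu|\le e^{-1/(2\varepsilon)}\|\phi\|\le C\bar k\|\phi\|$. Together these bound $\nu(\phi)$ and prove (4.11).

Take $C_0\ge1$ so large that $4(2+J+\bar k\Gamma/\delta)\le C_0B$. For $\phi\in\mathcal F$ and $E=\mathcal E_\delta(\phi)$, inequality (4.11) implies
$$
\big|\,\|\phi\|-|\nu(\phi)|\,\big|\le\sqrt{\Gamma E/\delta}. \tag{4.12}
$$

To prove (4.9), put $t=1-e^{-s}$ and define $y$ by $y^{-1}=(t\bar k)^{-1}+\Gamma/\delta$. By (4.12) and Cauchy–Schwarz,
$$
y\|\phi\|^2\le t\bar k\,\nu(\phi)^2+E\le t\int k\phi^2\mathrm d\mu+E .
$$
As $e^{-sk}\le1-tk$, it follows that $(1+y)\int e^{-sk}\phi^2\mathrm d\mu\le\|\phi\|^2+E$. Lemma 4.1(i) gives $\mathbb Ee^{-sD}\le(1+y)^{-n}$. Now use $\log(1+y)\ge(1+y^{-1})^{-1}$, $t^{-1}\le1+s^{-1}$ and $\bar k\le1$.

To prove (4.10), put $t=e^s-1\le(1+\eta)s$. We have $e^{sk}-1\le tk$, and $\int k(\phi-\nu(\phi))^2\mathrm d\mu\le JE$ by (4.5). Hence (4.12) gives
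$$
\int(e^{sk}-1)\phi^2\mathrm d\mu\le t\bar k\,\nu(\phi)^2+tJE\le(1+\eta)t\bar k\|\phi\|^2+t\Big(\frac{2\bar k\Gamma}{\eta\delta}+J\Big)E .
$$
The coefficient of $E$ is at most $1$. Apply Lemma 4.1(i) with $z=1+(1+\eta)t\bar k$. ∎

We can now state the sharp form of (1.2). Put
$$
V=\frac{\varepsilon|\nabla f(w)|^2\,S_d(\delta/\varepsilon)}{2n\,p(w)(4\pi\varepsilon)^{d/2}},
$$
so that $\alpha^2/2V$ is the exponent in (1.4).

**Theorem 4.7.** *Suppose that Assumptions 1 and 2 hold, and let $k=k_w$.*

*(a) If $\varepsilon\le\varepsilon_0$ and $k^{1/4}f$ is bounded, then for all $n$, $\delta$ and $\alpha>0$,*
$$
\mathbb P\big(|\hat\nu(f)-\nu(f)|\ge\alpha\big)\le2\exp\left(-\frac{n\bar k\,\alpha^2}{\big(\sqrt{2\sigma^2+28M\alpha}+\alpha\sqrt{C_0B}\big)^2}\right). \tag{4.13}
$$

*In (b) and (c), $f$ is regular at $w$ with $\nabla f(w)\neq0$. We let $\varepsilon\to0$, and $n,\delta,\alpha$ may depend on $\varepsilon$ in any way.*

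*(b) Suppose that*
$$
\alpha^2B=o\big(\varepsilon S_d(\delta/\varepsilon)\big). \tag{4.14}
$$
*Then the right side of (4.13) equals $2\exp(-(1+o(1))\alpha^2/2V)$. If also $\alpha^2/V\to\infty$, then*
$$
\log\mathbb P\big(|\hat\nu(f)-\nu(f)|\ge\alpha\big)\sim-\frac{\alpha^2}{2V}.
$$

*(c) If $n\varepsilon^{d/2}/B\to\infty$, then $(\hat\nu(f)-\nu(f))/\sqrt V$ converges in law to $\mathcal N(0,1)$.*

**Remark 4.8.** By (3.3), condition (4.14) holds for every choice of $\delta$ when $\alpha=o(\varepsilon/\sqrt{\ell_d(\varepsilon)})$. This includes $\alpha=o(\varepsilon^{3/4})$ in every dimension, and so the whole range $\alpha=O(\varepsilon)$. For $d\ge3$ it includes $\alpha=o(\sqrt\varepsilon)$. The gap enters (4.13) only through $B$, whose contribution is of lower order in this range.

For the planar Ornstein–Uhlenbeck process with $\delta=\varepsilon$, the coefficient of $I$ in (1.4) is $1/S_2(1)=3/(\pi^2-3)\approx0.44$. In (1.2) it is about $\varepsilon/4$.

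*Proof.* **Upper bounds.** For $s>0$, Hölder's inequality, (4.6) and (4.9) give
$$
\mathbb P(\mathcal A_\pm)\le\mathbb E\big[e^{\Lambda D}\mathbf 1_{\mathcal A_\pm}\big]^{\frac s{s+\Lambda}}\,\mathbb E\big[e^{-sD}\big]^{\frac\Lambda{s+\Lambda}}\le\exp\Big(-\frac{n\bar k}{(s^{-1}+C_0B)(1+s/\Lambda)}\Big).
$$
At $s=\sqrt{\Lambda/(C_0B)}$, the denominator equals $(\Lambda^{-1/2}+\sqrt{C_0B})^2$. This proves (a).

In the setting of (b) and (c), Proposition 4.5 and (3.3) give
$$
V\sim\frac{\sigma^2}{n\bar k},\qquad\sigma^2\asymp\varepsilon(1+J),\qquad M^2=O(\sigma^2B). \tag{4.15}
$$
Under (4.14), both $\alpha^2B$ and $M\alpha$ are therefore $o(\sigma^2)$. This is the first claim of (b).

**The Laplace transform.** Put $R=\alpha/\sqrt V\to\infty$ for the second claim of (b), and $R=1$ for (c). In both cases,
$$
R^2B/(n\bar k)\to0. \tag{4.16}
$$
Let $Y=\Sigma(kF)/\sqrt{n\bar k\sigma^2}$. We claim that
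$$
R^{-2}\log\mathbb Ee^{uRY}\to u^2/2\qquad\text{for every }u\in\mathbb R. \tag{4.17}
$$
Fix $u\neq0$ and set $s=uR/\sqrt{n\bar k\sigma^2}$. By (4.15) and (4.16), $s^2\sigma^2B\to0$ and $sM\to0$. For fixed $q>1$, Hölder's inequality and (4.3) at the point $qs$, followed by (4.10), give
$$
\log\mathbb Ee^{s\Sigma(kF)}\le\frac{q-1}q\log\mathbb E\exp\Big(\frac{\psi(qs)}{q-1}D\Big)\le(q+o(1))\frac{u^2R^2}2 .
$$
Letting $q\downarrow1$ proves the upper bound in (4.17).

For the lower bound, fix $\eta\in(0,1)$, take $L$ as in (4.8), and let $m=\lceil L\varepsilon/\delta\rceil$. Then $m=O(1+J)=O(B)=o(n)$. The centered variable $Z=s\sum_{j<m}(kF)(\theta(t_j))$ satisfies $|Z|\le|s|mA=O(|s|M)\to0$. Hence $\log\mathbb Ee^Z=(1+o(1))\mathbb EZ^2/2$. By Lemma 4.1(ii) and (4.8),
$$
\log\mathbb Ee^{s\Sigma(kF)}\ge\frac nm\log\mathbb Ee^Z\ge(1-\eta-o(1))\frac{u^2R^2}2 .
$$
This proves (4.17).

**Passage to the ratio.** If $R=1$, then (4.17) is convergence of moment generating functions, so $Y$ converges in law to $\mathcal N(0,1)$. If $R\to\infty$, the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) turns (4.17) into
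$$
R^{-2}\log\mathbb P(|Y|\ge yR)\to-y^2/2\qquad\text{for every }y>0 .
$$
By Lemma 4.6 and Markov's inequality, for each $\eta\in(0,1)$ there is $c_\eta>0$ with
$$
\mathbb P\big(|D/(n\bar k)-1|>\eta\big)\le2\exp(-c_\eta n\bar k/B).
$$
By (4.16), this probability tends to zero, and its logarithm divided by $R^2$ tends to $-\infty$. The remaining claims now follow from
$$
\frac{\hat\nu(f)-\nu(f)}{\sqrt V}=(1+o(1))\,\frac{n\bar k}{D}\,Y. \qquad ∎
$$

## 5 Uniform Approximation of the Generator

We now drop Assumption 2. Let $D(y)=\Sigma k_y$ be the degree as a function of the center. For $\gamma\in[0,1]$, the normalized graph Laplacian of Coifman and Lafon (2006) and its continuum counterpart are
$$
L_\gamma f(w)=\frac2\varepsilon\,\frac{\Sigma\big(k_wD^{-\gamma}(f-f(w))\big)}{\Sigma\big(k_wD^{-\gamma}\big)},\qquad\mathscr L_\gamma=\Delta-2(1-\gamma)\nabla U\cdot\nabla .
$$
The generator is $\mathscr L=\mathscr L_{1/2}$. The matrix used by Baker, Capponi and Sidaoui (2025) corresponds to $\gamma=0$. They identify the limit of $(\hat\nu(f)-f(w))/\varepsilon$ with $\mathscr Lf(w)$, whereas it is $\frac12\mathscr L_0f(w)$. This does not affect (1.2), but recovering $\mathscr L$ requires control of the random weights $D^{-1/2}$.

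Fix a closed ball $\mathcal K$ and a number $b\ge0$. Let $\mathcal K_i$ be the concentric closed ball whose radius is larger by $i$, and set
$$
\|f\|_*=\|f\|_{C^4(\mathcal K_1)}+\sup_xe^{-b|x|^2}|f(x)|,\qquad
\mathrm{Err}=\sup_{\gamma\in[0,1]}\ \sup_{\|f\|_*\le1}\ \sup_{w\in\mathcal K}|L_\gamma f(w)-\mathscr L_\gamma f(w)| .
$$

**Theorem 5.1.** *Suppose that Assumption 1 holds and that $U\in C^3(\mathcal K_2)$. There is a constant $C$, depending only on $d$, $b$, $\mathcal K$ and $\|\nabla U\|_{C^2(\mathcal K_2)}$, with the following property. Let $0<\varepsilon<1$, $u\ge1$ and $m\ge ne^{-1/(8\varepsilon)}$ satisfy*
$$
r:=\varepsilon+\sqrt{\frac{(u+\log(1/\varepsilon))(1+\varepsilon/\delta)}{m\,\varepsilon^{d/2+1}}}\le\frac1C .
$$
*Then*
$$
\mathbb P\big(\mathrm{Err}>Cr,\ \ \Sigma\mathbf 1_{\mathcal K}\ge m\big)\le e^{-u}.
$$

**Remark 5.2.** The constant does not depend on $U$ outside $\mathcal K_2$. The global dynamics enter only through the observed number of samples in $\mathcal K$. When $m\asymp n$, Theorem 4.7(c) shows that the second term of $r$ has the correct order, up to the logarithm.

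*Proof.* Implied constants have the dependence stated in the theorem, and $r$ is taken small in terms of them. For $w\in\mathcal K_1$, let $\tilde D(w)$, $\nu_w$ and $\hat\nu_w$ be the degree and the two averages for the truncated kernel $k_w\mathbf 1_{\mathcal K_2}$. Lemma 4.2(a) applies to this kernel. We write $y$ for the variable of integration and $z=y-w$.

On the event $\{\Sigma\mathbf 1_{\mathcal K}\ge m\}$, we have $\int_{\mathcal K_1}\tilde D(w)\,\mathrm dw\ge m\int_{|z|\le1}e^{-|z|^2/2\varepsilon}\mathrm dz$. So some $w_*\in\mathcal K_1$ satisfies $\tilde D(w_*)\ge c_1m\varepsilon^{d/2}$. Define
$$
C_1=1+\sup_{\mathcal K_1}|\nabla U|,\qquad m_0=\tfrac12e^{-C_1\operatorname{diam}\mathcal K_1}\,c_1m\varepsilon^{d/2}.
$$

**Step 1: local moments.** Let $f_w(y)$ be a monomial of degree between $1$ and $4$ in the coordinates of $z/\sqrt\varepsilon$. For this function $A=O(1)$, so $\sigma^2$ and $M$ are $O(1+\varepsilon/\delta)$. Apply (4.4) with threshold $m_0/2$ and $\alpha=C_2\sqrt\varepsilon\,r\le1$. The resulting probability is at most
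$$
2\exp\big(-c_2C_2^2(u+\log(1/\varepsilon))\big),
$$
where $c_2>0$ does not depend on $C_2$. Take a union bound over the monomials and over an $\varepsilon^5$-net of $\mathcal K_1$ with $O(\varepsilon^{-5d})$ points. For large $C_2$, the total probability is at most $e^{-u}$. From now on we work outside this exceptional event and on $\{\Sigma\mathbf 1_{\mathcal K}\ge m\}$.

On $\mathcal K_2$ we have $|\nabla_w\log k_w|=O(\varepsilon^{-1})$ and $|f_w|+|\nabla_wf_w|=O(\varepsilon^{-2})$. Hence $\log\tilde D$ is $O(\varepsilon^{-1})$-Lipschitz, and $\hat\nu_w(f_w)$ and $\nu_w(f_w)$ are $O(\varepsilon^{-3})$-Lipschitz in $w$. Comparing with the nearest point of the net, we get
$$
\hat\nu_w(f_w)-\nu_w(f_w)=O(\sqrt\varepsilon\,r)\qquad\text{whenever }w\in\mathcal K_1\text{ and }\tilde D(w)\ge m_0 .
$$

On $\mathcal K_2$, the ratio $p(y)/p(w)$ equals $1-\nabla U(w)\cdot z$ plus a quadratic form in $z$, up to $O(|z|^3)$. Since $\mathcal K_2\supset\mathbb B(w,1)$, truncation changes Gaussian moments by exponentially small amounts. By parity, the moments of $z$ under $\nu_w$ of orders one to four are $-\varepsilon\nabla U(w)$, $\varepsilon\,\mathrm{Id}$, $0$ and $0$, each up to $O(\varepsilon^2)$. Thus, whenever $\tilde D(w)\ge m_0$,
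$$
\hat\nu_w(z)=-\varepsilon\nabla U(w)+O(\varepsilon r),\qquad\hat\nu_w(zz^\top)=\varepsilon\,\mathrm{Id}+O(\varepsilon r),\qquad\hat\nu_w(z^\beta)=O(\varepsilon r)\ \text{ for }|\beta|=3,4. \tag{5.1}
$$

**Step 2: the degree is large throughout $\mathcal K_1$.** Differentiation gives the mean-shift identity $\nabla\log\tilde D(w)=\hat\nu_w(z)/\varepsilon$ of Fukunaga and Hostetler (1975). By (5.1),
$$
\nabla\log\tilde D(w)=-\nabla U(w)+O(r) \tag{5.2}
$$
wherever $\tilde D\ge m_0$. In particular, $|\nabla\log\tilde D|\le C_1$ at such points.

Follow a segment in $\mathcal K_1$ that starts at $w_*$. Up to the first point where $\tilde D=m_0$, this gradient bound gives $\tilde D\ge e^{-C_1\operatorname{diam}\mathcal K_1}\tilde D(w_*)\ge2m_0$. So there is no such point. Therefore $\tilde D\ge m_0$ on $\mathcal K_1$, and (5.1) and (5.2) hold on all of $\mathcal K_1$.

**Step 3: distant samples.** Fix $w\in\mathcal K$, $\gamma\in[0,1]$ and $f$ with $\|f\|_*\le1$. Put $\omega(y)=(D(w)/D(y))^\gamma$. Since $D\le n$, we have $\omega(y)\le n/D(y)$.

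Partition $\mathbb R^d$ into cubes of diameter $\sqrt\varepsilon$. If a cube contains $i$ samples, each of them has degree at least $ie^{-1/2}$. The sum of $1/D$ over the samples in any one cube is thus at most $e^{1/2}$. We also have $|z|\ge1$ outside $\mathcal K_1$, and $n/m_0=O(\varepsilon^{-d/2}e^{1/(8\varepsilon)})$. Summing over the cubes gives
$$
\frac{\Sigma\big(k_w\,\omega\,(1+|f|)\mathbf 1_{\mathcal K_1^c}\big)}{\tilde D(w)}=O\Big(\frac n{m_0}\,\varepsilon^{-d/2}e^{-1/(3\varepsilon)}\Big)=O(\varepsilon^2). \tag{5.3}
$$
Likewise, $ne^{-1/(2\varepsilon)}/m_0=O(\varepsilon^2)$. This shows that $\hat\nu_w(\mathcal K_1^c)=O(\varepsilon^2)$, and that $D=(1+O(\varepsilon^2))\tilde D$ on $\mathcal K_1$.

**Step 4: Taylor expansion.** Integrating (5.2) from $w$ to $y\in\mathcal K_1$, we obtain
$$
\omega(y)=e^{\gamma(U(y)-U(w))}+O(r|z|+\varepsilon^2).
$$
With all derivatives evaluated at $w$, it follows that $\omega(y)=1+\gamma\nabla U\cdot z+O(|z|^2+r)$ and
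$$
\omega(y)(f(y)-f(w))=\nabla f\cdot z+\tfrac12z^\top\nabla^2f\,z+\gamma(\nabla U\cdot z)(\nabla f\cdot z)+Q_3(z)+O(|z|^4+r|z|^2+\varepsilon^2).
$$
Here $Q_3$ is a cubic form with bounded coefficients. Average these expansions using (5.1), and use Step 3 for the samples outside $\mathcal K_1$. This gives
$$
\frac{\Sigma(k_w\omega)}{\tilde D(w)}=1+O(r),\qquad\frac{\Sigma\big(k_w\omega\,(f-f(w))\big)}{\tilde D(w)}=\frac\varepsilon2\,\mathscr L_\gamma f(w)+O(\varepsilon r).
$$
The second quantity divided by the first is $\frac\varepsilon2L_\gamma f(w)$, which proves the theorem. ∎

**Corollary 5.3.** *Let $U\in C^3(\mathbb R^d)$ with $e^{-U}$ integrable, and let $\theta_0$ have any absolutely continuous law. Suppose that $n\to\infty$ and $T\to\infty$, with no further restriction on $\delta$. If $\varepsilon\to0$ and*
$$
\frac{\min\{n\varepsilon^{d/2+1},\,T\varepsilon^{d/2}\}}{\log(1/\varepsilon)}\to\infty,
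$$
*then $\mathrm{Err}\to0$ in probability. With the bandwidth*
$$
\varepsilon=\max\Big\{\Big(\frac{\log n}n\Big)^{2/(d+6)},\ \Big(\frac{\log T}T\Big)^{2/(d+4)}\Big\},
$$
*we have $\mathrm{Err}=O_{\mathbb P}(\varepsilon)$.*

*Proof.* The law of the path is absolutely continuous with respect to the stationary law, so we may assume $\theta_0\sim\mu$. Let $\Pi$ be the spectral measure of $\mathbf 1_{\mathcal K}-\mu(\mathcal K)$. It has no atom at zero, because only constants have zero energy. By dominated convergence,
$$
\operatorname{Var}\big(n^{-1}\Sigma\mathbf 1_{\mathcal K}\big)\le\int\min\Big\{1,\frac1n+\frac2{T\lambda}\Big\}\,\Pi(\mathrm d\lambda)\to0 .
$$
Thus $\Sigma\mathbf 1_{\mathcal K}\ge m:=n\mu(\mathcal K)/2$ with probability tending to one. Apply Theorem 5.1 with this $m$ and any fixed $u$. The first condition gives $r\to0$, and the stated bandwidth gives $r=O(\varepsilon)$. ∎

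## 6 Conclusions

For the pointwise error of the graph Laplacian, $n$ observations of a Langevin trajectory are worth $n/S_d(\delta/\varepsilon)$ independent samples. This number is of order $\min\{n,T/\varepsilon\}$. Under a Poincaré inequality, it determines both the Gaussian limit and the moderate deviations. Without that inequality, concentration at the same order holds in terms of the observed degree, and the normalized graph Laplacian still converges to the generator, locally uniformly.

Like the theorem they improve, our results use Euclidean distances between the latent states. They do not account for the error of estimating those distances from transformed observations, and they do not assert convergence of eigenvectors.

## Appendix A: Variance Computation

We prove Proposition 4.5. Under either of its hypotheses, Lemma 4.2 gives (3.1) with $\rho=5\varepsilon$ for small $\varepsilon$.

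**Rescaling.** Translate so that $w=0$, and put $h=\sqrt\varepsilon$, $\tau=\delta/\varepsilon$ and $a=\nabla f(0)$. Let $\mu_h$ have density $p_h(y)=p(hy)/p(0)$, and write $\langle\cdot,\cdot\rangle_h$ and $\|\cdot\|_h$ for the inner product and norm of $\mathbb L^2(\mu_h)$. The substitution $x=hy$ turns $\varepsilon\mathscr L$ into the self-adjoint operator $\mathscr L^h=\Delta-h\nabla U(hy)\cdot\nabla$ on this space. The value $h=0$ refers to Lebesgue measure and $\Delta$. Define
$$
G_h(y)=h^{-1}(kF)(hy),\qquad G_0(y)=(a\cdot y)e^{-|y|^2/2}.
$$

On $\{|y|\le1/h\}$, the density $p_h$ is bounded and tends to $1$ locally uniformly. On the same set, $h^{-1}(f(hy)-f(0))$ is $O(|y|)$ and tends to $a\cdot y$. On the complement, $e^{-c|y|^2}(1+f(hy)^2)=O(e^{-c/(2\varepsilon)})$ for each fixed $c>0$, while $\mu_h$ has total mass $O(h^{-d})$. These bounds and dominated convergence give, in turn,
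$$
\bar k\sim(2\pi\varepsilon)^{d/2}p(0),\qquad\nu(f)-f(0)=o(h),\qquad A=O(h),
$$
and
$$
\int e^{|y|^2/4}(G_h-G_0)^2\,\mathrm d\mu_h\to0. \tag{A.1}
$$

Let $\Pi_h$ be the spectral measure of $G_h$ relative to $-\mathscr L^h$. Summing the geometric series in (3.2) gives
$$
\sigma^2=\frac{h^{d+2}p(0)}{\bar k}\int\coth(\tau\lambda/2)\,\Pi_h(\mathrm d\lambda). \tag{A.2}
$$
The unitary Fourier transform of $G_0$ has squared modulus $(a\cdot\omega)^2e^{-|\omega|^2}$. So $\Pi_0$ is $\frac12\pi^{d/2}|a|^2$ times the Gamma law of shape $d/2+1$, and
$$
\int\coth(\tau\lambda/2)\,\Pi_0(\mathrm d\lambda)=\tfrac12\pi^{d/2}|a|^2S_d(\tau). \tag{A.3}
$$
It remains to replace $\Pi_h$ by $\Pi_0$ in (A.2), uniformly in $\tau$.

**Weak convergence.** For $z>0$, $\Phi\in C_c^\infty$ and $h\ge0$, the resolvent bound gives
$$
\Big|\int\frac{\Pi_h(\mathrm d\lambda)}{z+\lambda}-\langle G_h,\Phi\rangle_h\Big|\le z^{-1}\|G_h\|_h\,\|G_h-(z-\mathscr L^h)\Phi\|_h .
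$$
By (A.1), the inner product and both norms converge to their values at $h=0$. Since $(z-\Delta)C_c^\infty$ is dense in $\mathbb L^2(\mathbb R^d)$, the limit of the right side can be made arbitrarily small. Hence the Stieltjes transforms of $\Pi_h$ converge to that of $\Pi_0$. The total masses converge as well, so $\Pi_h\to\Pi_0$ weakly.

**Low frequencies.** We next show that
$$
\limsup_{h\to0}\int\lambda^{-1}\,\Pi_h(\mathrm d\lambda)\le I_0:=\int\lambda^{-1}\,\Pi_0(\mathrm d\lambda). \tag{A.4}
$$
We have $G_0=-\operatorname{div}\xi_0$, where $\xi_0=ae^{-|y|^2/2}$. In the Helmholtz decomposition of $\mathbb L^2(\mathbb R^d;\mathbb R^d)$, the gradient part of $\xi_0$ has squared norm
$$
\int(a\cdot\omega)^2|\omega|^{-2}e^{-|\omega|^2}\mathrm d\omega=I_0 .
$$
The other part is an $\mathbb L^2$ limit of divergence-free $C_c^\infty$ fields, and it vanishes if $d=1$. Cut $\xi_0$ off smoothly at a large radius and subtract one of these fields. For any $\eta>0$, this produces $\xi\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ with
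$$
\int|\xi|^2\,\mathrm dy\le I_0+\eta,\qquad\int e^{|y|^2/4}(G_0+\operatorname{div}\xi)^2\,\mathrm dy\le\eta .
$$
The function $e_h=G_h+p_h^{-1}\operatorname{div}\xi$ has zero $\mu_h$-integral. By (A.1), it satisfies $\limsup_h\int e^{|y|^2/4}e_h^2\,\mathrm d\mu_h\le\eta$.

After rescaling, (3.1) reads $\int e^{-|y|^2/4}(\phi-c)^2\mathrm d\mu_h\le5\|\nabla\phi\|_h^2$. Consequently, uniformly in $\phi\in H^1(\mu_h)$,
$$
\langle G_h,\phi\rangle_h=\int\xi\cdot\nabla\phi\,\mathrm dy+\langle e_h,\phi-c\rangle_h\le\big(\sqrt{I_0+\eta}+\sqrt{5\eta}+o(1)\big)\|\nabla\phi\|_h .
$$
Take $\phi=(z-\mathscr L^h)^{-1}G_h$, for which $\|\nabla\phi\|_h^2\le\langle G_h,\phi\rangle_h$. Letting $z\downarrow0$, then $h\to0$, and finally $\eta\downarrow0$ proves (A.4).

**Uniformity in the sampling step.** By (A.4), $\Pi_h$ has no atom at zero for small $h$. The measures $\tilde\Pi_h=(1+\lambda^{-1})\Pi_h$ converge vaguely to $\tilde\Pi_0$ on $(0,\infty)$, and the upper limit of their masses is at most the mass of $\tilde\Pi_0$. They therefore converge weakly on $(0,\infty)$. The functions
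$$
\lambda\mapsto\frac{\coth(\tau\lambda/2)}{(1+\tau^{-1})(1+\lambda^{-1})},\qquad\tau>0,
$$
are bounded by $2$. They are equi-Lipschitz on compact subsets of $(0,\infty)$, because $|\partial_\lambda\coth(\tau\lambda/2)|\le2/(\tau\lambda^2)$. By tightness and the Arzelà–Ascoli theorem, their integrals against $\tilde\Pi_h$ converge uniformly in $\tau$. Since $S_d(\tau)\asymp1+\tau^{-1}$, equations (A.2) and (A.3) give (4.7).

**Finite blocks.** The variance in (4.8), divided by $m\bar k$, is given by (A.2) with $\coth(\tau\lambda/2)$ replaced by
$$
\sum_{j\in\mathbb Z}\Big(1-\frac{|j|}m\Big)_+e^{-|j|\tau\lambda}\ \ge\ \coth(\tau\lambda/2)\Big(1-\frac1{m\sinh(\tau\lambda)}\Big)_+ .
$$
Here we used $\sum_j|j|e^{-|j|u}=\coth(u/2)/\sinh u$. If $m\tau\ge L$ and $a\ne0$, the relative loss is therefore at most
$$
C\int\min\{1,(L\lambda)^{-1}\}\,\tilde\Pi_h(\mathrm d\lambda)
$$
for small $h$, with $C$ independent of $\tau$, $m$ and $L$. As $h\to0$, the integral converges to the same integral against $\tilde\Pi_0$, which tends to zero as $L\to\infty$. This proves (4.8). ∎
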